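# Condition Number Independent Access of Full Gradients without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Mahdavi and Jin showed that $O(\log 1/\epsilon)$ full gradients suffice for smooth and strongly convex optimization when stochastic gradients are also available. They state strong convexity as the inequality $\|\nabla F(\mathbf w)-\nabla F(\mathbf w')\|\ge\lambda\|\mathbf w-\mathbf w'\|$, which also holds for many functions with indefinite Hessians. We ask whether their conclusion follows from this inequality without convexity, and show that it does. Our algorithm, Epoch Mixed Secant Descent (EMSD), finds the stationary point with $O(\log 1/\epsilon)$ full gradients and $O(\kappa^3\log 1/\epsilon)$ stochastic gradients. It needs only mean-square smoothness, and the inequality only for pairs of points roughly aligned with the gradient. Under these two assumptions we determine the whole trade-off. With $q\log 1/\epsilon$ full gradients, where $1\lesssim q\lesssim\kappa^2$, the optimal number of stochastic gradients is $\Theta\big(\kappa^4\log(1/\epsilon)/\max\{q,\kappa\}\big)$.

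## 1 Introduction

Many problems in learning involve a function $F(\mathbf w)=\mathrm E_f[f(\mathbf w)]$ whose full gradient is expensive and whose stochastic gradient is cheap. Zhang, Mahdavi and Jin [15] showed that the two can be combined so that the number of full gradients does not depend on the condition number. Their algorithm, Epoch Mixed Gradient Descent (EMGD), is analyzed for a convex $F$ under the conditions

$$\|\nabla f(\mathbf w)-\nabla f(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|, \tag{1}$$

$$\|\nabla F(\mathbf w)-\nabla F(\mathbf w')\|\ge\lambda\|\mathbf w-\mathbf w'\|, \tag{2}$$

with condition number $\kappa=L/\lambda$.

Neither condition refers to the sign of the curvature. By Hadamard's global inverse theorem, (2) holds for every $C^2$ function on $\mathbb R^d$ whose Hessian never has an eigenvalue in $(-\lambda,\lambda)$. This includes strongly convex–strongly concave problems in which the two groups of variables are unknown, and the "sufficiently bilinear" nonconvex–nonconcave games of [1]. Such a function has exactly one stationary point. EMGD need not find it: for a concave $F$, it moves away from that point.

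In this work, we ask two questions.

1. Do (1) and (2) alone allow a number of full gradients that is independent of $\kappa$?
2. If so, how many stochastic gradients does this cost?

We call $\mathbf w$ an $\epsilon$-solution if $\|\nabla F(\mathbf w)\|^2\le\epsilon\|\nabla F(\mathbf 0)\|^2$. Under (2), this also bounds the distance to the stationary point.

We answer the first question affirmatively with EMSD. It moves along the difference between the gradients at the current solution and at a second point, placed one gradient step away. This difference can be $\kappa$ times smaller than the gradient, so it seems to require very accurate gradient estimates. Our main observation is that constant relative accuracy in the gradient is enough.

EMSD uses only weakened forms of (1) and (2). For these, we answer the second question with the matching bounds in Table 1. In particular, raising the number of full gradients from $\log\frac1\epsilon$ to $\kappa\log\frac1\epsilon$ saves no more than a constant factor.

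Table 1: The optimal number of stochastic gradients under assumptions (3) and (4) below, given $q\log\frac1\epsilon$ full gradients. Here $c$ and $C$ are absolute constants.

| $C\le q\le\kappa$ | $\kappa\le q\le c\kappa^2$ | $q\ge C\kappa^2$ |
|---|---|---|
| $\Theta\left(\kappa^3\log\frac1\epsilon\right)$ | $\Theta\left(\frac{\kappa^4}{q}\log\frac1\epsilon\right)$ | $0$ |

## 2 Related Work

We begin with deterministic methods. Differences of gradients have long been used to solve nonlinear equations with symmetric Jacobians [7], and the decrease of $F$ along a gradient step serves as a merit function in [11]. Hamiltonian gradient descent minimizes $\|\nabla F\|^2$, at a linear rate that depends on a Lipschitz constant of the Hessian [1].

The closest work is that of Su, Zhang and Zhao [12, 13]. They study smooth functions satisfying (2) under the name *uniform nondegeneracy*, give globally convergent first order methods, and ask whether acceleration is possible. Deterministic solvability of this class is thus known, and we do not claim it. Our subject is the mixed oracle model.

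In the stochastic setting, EMGD [15] and SVRG [6] rely on convexity. The variance-reduced Hamiltonian method of [9] covers sufficiently bilinear games, but assumes Lipschitz Hessians and bounded gradients, and its rate depends on both bounds. The estimators in our algorithm are borrowed: recursive gradient differences from [5, 10], momentum from [4], and random refreshing from [8].

Our lower bound builds on the chain functions of [3], the geometric scaling in [14], and the random masking in [2]. Those works concern minimization. We add a lifting that turns a monotone chain into a hard instance of the present problem.

## 3 Epoch Mixed Secant Descent

### 3.1 Preliminaries

We work on $\mathbb R^d$ with the two oracles of [15]. The oracle $\mathcal O_g$ returns $\nabla F(\mathbf w)$. The oracle $\mathcal O_f$ returns an independent random function $f$ with $\mathrm E\nabla f=\nabla F$. A function that has been drawn may be reused, and each evaluation of its gradient counts as one stochastic gradient.

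We make two assumptions, with $\kappa=L/\lambda\ge1$.

1. The random function is smooth in mean square:
$$\mathrm E\|\nabla f(\mathbf w)-\nabla f(\mathbf w')\|^2\le L^2\|\mathbf w-\mathbf w'\|^2\quad\text{for all }\mathbf w,\mathbf w'. \tag{3}$$

2. Inequality (2) holds when $\mathbf w'$ is approximately a gradient step from $\mathbf w$:
$$\|2L(\mathbf w-\mathbf w')-\nabla F(\mathbf w)\|\le\tfrac12\|\nabla F(\mathbf w)\|\ \Longrightarrow\ \|\nabla F(\mathbf w)-\nabla F(\mathbf w')\|\ge\lambda\|\mathbf w-\mathbf w'\|. \tag{4}$$

Clearly (1) implies (3), and (2) implies (4). By Jensen's inequality, $F$ is $L$-smooth. Condition (4) is a finite-difference analogue of the inequality $\|\nabla^2F\,\nabla F\|\ge\lambda\|\nabla F\|$ that drives the analyses in [1, 9].

### 3.2 The Algorithm

Besides the solution $\mathbf w_t$, Algorithm 1 keeps three vectors:

- an estimate $\mathbf g_t$ of $\nabla F(\mathbf w_t)$;
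- the *probe* $\mathbf v_t=\mathbf w_t-\mathbf g_t/(2L)$;
- an estimate $\mathbf d_t$ of the *secant* $\nabla F(\mathbf w_t)-\nabla F(\mathbf v_t)$.

**Algorithm 1** Epoch Mixed Secant Descent (EMSD)

---

**Input:** step size $\eta$, momentum parameter $\alpha$, refresh probability $p$, epoch length $T$, number of epochs $m$

1. Initialize $\bar{\mathbf w}^1=\mathbf 0$.
2. **for** $k=1,\dots,m$ **do**
3. &emsp;Set $\mathbf w_0=\bar{\mathbf w}^k$, $\mathbf g_0=\nabla F(\mathbf w_0)$, $\mathbf v_0=\mathbf w_0-\mathbf g_0/(2L)$ and $\mathbf d_0=\mathbf g_0-\nabla F(\mathbf v_0)$.
4. &emsp;**for** $t=0,\dots,T-1$ **do**
5. &emsp;&emsp;Draw two functions $f$ and $\tilde f$ from $\mathcal O_f$.
6. &emsp;&emsp;$\mathbf w_{t+1}=\mathbf w_t-(\eta/L)\mathbf d_t$
7. &emsp;&emsp;$\mathbf g_{t+1}=\mathbf g_t+\nabla f(\mathbf w_{t+1})-\nabla f(\mathbf w_t)$, and $\mathbf v_{t+1}=\mathbf w_{t+1}-\mathbf g_{t+1}/(2L)$
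8. &emsp;&emsp;$\mathbf d_{t+1}=\nabla\tilde f(\mathbf w_{t+1})-\nabla\tilde f(\mathbf v_{t+1})+(1-\alpha)\big[\mathbf d_t-\nabla\tilde f(\mathbf w_t)+\nabla\tilde f(\mathbf v_t)\big]$
9. &emsp;&emsp;With probability $p$, replace $\mathbf d_{t+1}$ by $\nabla F(\mathbf w_{t+1})-\nabla F(\mathbf v_{t+1})$.
10. &emsp;**end for**, and set $\bar{\mathbf w}^{k+1}=\mathbf w_T$.
11. **end for**, and **return** $\bar{\mathbf w}^{m+1}$.

---

The main case is $p=0$, where each epoch uses exactly two full gradients. The probe distance is deliberately not taken to be infinitesimal, which is why no continuity of the Hessian is required.

### 3.3 The Convergence Rate

**Theorem 1.** *Assume (3) and (4), let $0\le p\le1/16$, and set*

$$\alpha=\frac1{16\kappa^2},\qquad\beta=\max\{\alpha,p\},\qquad\eta=\frac{\sqrt\beta}{500},\qquad T=\left\lceil\frac{96\kappa^2}{\eta}\right\rceil. \tag{5}$$

*Algorithm 1 uses $6mT$ stochastic gradients and, in expectation, $2m(1+pT)$ full gradients. Its output satisfies*

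$$\mathrm E\|\nabla F(\bar{\mathbf w}^{m+1})\|^2\le4^{-m}\|\nabla F(\mathbf 0)\|^2.$$

Take $p=0$. By Markov's inequality, EMSD finds an $\epsilon$-solution with probability at least $1-\delta$ using $O(\log\frac1{\epsilon\delta})$ full gradients and $O(\kappa^3\log\frac1{\epsilon\delta})$ stochastic gradients.

For $\kappa\le q\le\kappa^2$, the choice $p=q^2/(16\kappa^4)$ gives $O(q)$ full gradients and $O(\kappa^4/q)$ stochastic gradients per epoch. The next theorem shows that these rates are optimal.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\le q\le c\kappa^2$, $0<\epsilon\le1/100$ and $R>0$. In a sufficiently large dimension, consider any randomized algorithm whose queries and output have norm at most $R$, and which uses at most*

$$q\ln\frac1\epsilon\ \text{ full gradients}\qquad\text{and}\qquad\frac{c\kappa^4}{q}\ln\frac1\epsilon\ \text{ stochastic gradients}.$$

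*There is an instance satisfying (3) and (4), with $L=\|\nabla F(\mathbf 0)\|=1$, on which the algorithm fails to return an $\epsilon$-solution with probability at least $1/2$.*

The case $q=\kappa$ also covers every smaller budget of full gradients. The radius $R$ affects only the dimension. The proof of Theorem 1 bounds the second moments of all steps independently of the dimension, so EMSD respects a large enough radius with high probability.

### 3.4 Comparisons

Suppose that a full gradient costs as much as $n$ stochastic gradients, as it does for an average of $n$ functions. We use $p=0$ if $n\ge\kappa^2$, and $p=1/(16n)$ otherwise. Table 2 lists the resulting costs.

Table 2: The computational complexity for an average of $n$ functions.

| EMGD [15], convex $F$ | Full gradients only, no convexity | EMSD, no convexity |
|---|---|---|
| $O\left((n+\kappa^2)\log\frac1\epsilon\right)$ | $O\left(n\kappa^2\log\frac1\epsilon\right)$ | $O\left((n+\kappa^2\min\{\sqrt n,\kappa\})\log\frac1\epsilon\right)$ |

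1. When $n\ge\kappa^3$, a constant number of passes over the data halves the gradient norm, as in the convex case.
2. Unlike the methods of [1, 9], EMSD needs no Hessian-vector products, Lipschitz Hessian, or gradient bound.
3. Theorem 2 shows that $\Omega(\kappa^2\log\frac1\epsilon)$ full gradients are necessary under (4) if no stochastic gradients are used. Hence any accelerated method of the kind sought in [13] must use (2) on pairs outside (4).

## 4 The Analysis

In Sections 4.1 and 4.2, we divide all functions by $L$, so that $L=1$ and $\lambda=1/\kappa$.

### 4.1 The Main Idea

For any two vectors $\mathbf w$ and $\mathbf g$, let $\mathbf v=\mathbf w-\mathbf g/2$ and $\mathbf D=\nabla F(\mathbf w)-\nabla F(\mathbf v)$. Define

$$\Phi(\mathbf w,\mathbf g)=\tfrac14\|\mathbf g\|^2-\big[F(\mathbf v)-F(\mathbf w)-\langle\nabla F(\mathbf w),\mathbf v-\mathbf w\rangle\big].$$

By smoothness, the bracket is at most $\|\mathbf g\|^2/8$ in absolute value. Hence

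$$\tfrac18\|\mathbf g\|^2\le\Phi(\mathbf w,\mathbf g)\le\tfrac38\|\mathbf g\|^2. \tag{6}$$

The following lemma says that $-\mathbf D$ is a descent direction for $\Phi$, however far $\mathbf g$ is from $\nabla F(\mathbf w)$.

**Lemma 1.** *Fix $\mathbf w$, $\mathbf g$ and a step $\mathbf s$. Let $\mathbf h$ be a random vector with mean $\boldsymbol\Delta=\nabla F(\mathbf w+\mathbf s)-\nabla F(\mathbf w)$ and $\mathrm E\|\mathbf h\|^2\le\|\mathbf s\|^2$. Then*

$$\mathrm E\,\Phi(\mathbf w+\mathbf s,\mathbf g+\mathbf h)\le\Phi(\mathbf w,\mathbf g)+\langle\mathbf D,\mathbf s\rangle+\tfrac12\|\mathbf D\|\|\mathbf s\|+\tfrac32\|\mathbf s\|^2.$$

*Proof.* Write $\Phi=\frac14\|\mathbf g\|^2+F(\mathbf w)-F(\mathbf v)-\frac12\langle\nabla F(\mathbf w),\mathbf g\rangle$. The probe moves by $\mathbf s-\mathbf h/2$. The four terms increase by at most, respectively,

$$\begin{aligned}
&\tfrac12\langle\mathbf g,\mathbf h\rangle+\tfrac14\|\mathbf h\|^2,\\
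&\langle\nabla F(\mathbf w),\mathbf s\rangle+\tfrac12\|\mathbf s\|^2,\\
&-\langle\nabla F(\mathbf v),\mathbf s-\mathbf h/2\rangle+\tfrac12\|\mathbf s-\mathbf h/2\|^2,\\
&-\tfrac12\big(\langle\nabla F(\mathbf w),\mathbf h\rangle+\langle\boldsymbol\Delta,\mathbf g\rangle+\langle\boldsymbol\Delta,\mathbf h\rangle\big).
\end{aligned}$$

When we add them and take expectations, the terms containing $\mathbf g$ cancel. What remains is

$$\langle\mathbf D,\mathbf s-\boldsymbol\Delta/2\rangle+\|\mathbf s\|^2+\tfrac38\mathrm E\|\mathbf h\|^2-\tfrac12\langle\mathbf s,\boldsymbol\Delta\rangle-\tfrac12\|\boldsymbol\Delta\|^2.$$

The last two terms sum to at most $\|\mathbf s\|^2/8$, and $\|\boldsymbol\Delta\|\le\|\mathbf s\|$. ∎

With exact gradients, take $\mathbf g=\nabla F(\mathbf w)$ and $\mathbf s=-\mathbf D/6$. Then $\Phi$ decreases by at least $\|\mathbf D\|^2/24$, which is at least $\Phi/(36\kappa^2)$ by (4) and (6). This gives the full-gradient entries of Tables 1 and 2.

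With stochastic gradients, we drive the *estimate* $\mathbf g_t$ to zero. Its error is a martingale whose variance is bounded by the sum of the squared steps, and the decrease of $\Phi$ controls that sum.

### 4.2 The Details

Fix an epoch, condition on its starting point, and let $r=\|\nabla F(\mathbf w_0)\|$. Define

$$\Phi_t=\Phi(\mathbf w_t,\mathbf g_t),\quad\mathbf D_t=\nabla F(\mathbf w_t)-\nabla F(\mathbf v_t),\quad\mathbf e_t=\mathbf g_t-\nabla F(\mathbf w_t),\quad\boldsymbol\xi_t=\mathbf d_t-\mathbf D_t.$$

We have $\mathbf e_0=\boldsymbol\xi_0=\mathbf 0$, and $\eta\le1/2000$ by (5). Let $\mathrm E_t$ denote expectation conditioned on everything before iteration $t$.

**The potential.** Apply Lemma 1 with $\mathbf s=-\eta\mathbf d_t$. Using

$$-2\langle\mathbf D_t,\mathbf d_t\rangle=\|\boldsymbol\xi_t\|^2-\|\mathbf D_t\|^2-\|\mathbf d_t\|^2\quad\text{and}\quad2\|\mathbf D_t\|\|\mathbf d_t\|\le\|\mathbf D_t\|^2+\|\mathbf d_t\|^2,$$

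we get

$$\mathrm E_t\Phi_{t+1}\le\Phi_t+\frac\eta2\|\boldsymbol\xi_t\|^2-\frac\eta4\|\mathbf D_t\|^2-\Big(\frac\eta4-\frac{3\eta^2}2\Big)\|\mathbf d_t\|^2. \tag{7}$$

If $\|\mathbf e_t\|\le\|\mathbf g_t\|/3$, then $\|\mathbf e_t\|\le\|\nabla F(\mathbf w_t)\|/2$, so (4) gives $\|\mathbf D_t\|\ge\|\mathbf g_t\|/(2\kappa)$. In all cases, therefore,

$$\|\mathbf D_t\|^2\ge\frac{\|\mathbf g_t\|^2-9\|\mathbf e_t\|^2}{4\kappa^2}. \tag{8}$$

**The two errors.** The increment of $\mathbf e_t$ is centered, so (3) gives

$$\mathrm E_t\|\mathbf e_{t+1}\|^2\le\|\mathbf e_t\|^2+\eta^2\|\mathbf d_t\|^2. \tag{9}$$

Before step 9, we have $\boldsymbol\xi_{t+1}=(1-\alpha)\boldsymbol\xi_t+\mathbf Z-\mathrm E_{\tilde f}\mathbf Z$, where

$$\mathbf Z=[\nabla\tilde f(\mathbf w_{t+1})-\nabla\tilde f(\mathbf w_t)]-[\nabla\tilde f(\mathbf v_{t+1})-\nabla\tilde f(\mathbf v_t)]+\alpha[\nabla\tilde f(\mathbf w_t)-\nabla\tilde f(\mathbf v_t)].$$

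By (3) and Minkowski's inequality, the conditional root mean square of $\|\mathbf v_{t+1}-\mathbf v_t\|$ is at most $\frac32\eta\|\mathbf d_t\|$. That of $\|\mathbf Z\|$ is then at most $\frac52\eta\|\mathbf d_t\|+\frac\alpha2\|\mathbf g_t\|$. Step 9 removes the error with probability $p$, and $(1-p)(1-\alpha)^2\le1-\beta$. Hence

$$\mathrm E_t\|\boldsymbol\xi_{t+1}\|^2\le(1-\beta)\|\boldsymbol\xi_t\|^2+\frac{25\eta^2}2\|\mathbf d_t\|^2+\frac{\alpha^2}2\|\mathbf g_t\|^2. \tag{10}$$

**Combining the bounds.** Let $V_t=\Phi_t+\frac\eta\beta\|\boldsymbol\xi_t\|^2$ and $\rho=\frac\eta{12\kappa^2}$. From (5),

$$\frac{3\eta}2+\frac{25\eta^2}{2\beta}\le\frac18,\qquad\frac{\alpha^2}{2\beta}\le\frac1{32\kappa^2},\qquad\rho\le\frac\beta2.$$

We add (7) to $\eta/\beta$ times (10), and then apply (8) and (6):

$$\begin{aligned}
\mathrm E_tV_{t+1}&\le V_t-\frac\eta2\|\boldsymbol\xi_t\|^2-\frac\eta{32\kappa^2}\|\mathbf g_t\|^2+\frac{9\eta}{16\kappa^2}\|\mathbf e_t\|^2-\frac\eta8\|\mathbf d_t\|^2\\
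&\le(1-\rho)V_t+7\rho\|\mathbf e_t\|^2-\frac\eta8\|\mathbf d_t\|^2.
\end{aligned} \tag{11}$$

To bound $\mathbf e_t$, put $U_t=V_t+\|\mathbf e_t\|^2/(8\eta)$. By (9) and (11), $\mathrm E_tU_{t+1}\le(1+56\eta\rho)U_t$. Since $8\le\rho T\le9$, we have $(1+56\eta\rho)^T\le4/3$. Also $U_0=V_0\le3r^2/8$. Thus

$$\mathrm E\|\mathbf e_t\|^2\le8\eta\,\mathrm EU_t\le4\eta r^2\qquad\text{for all }t\le T.$$

Substituting this into (11) and unrolling the recursion gives

$$\mathrm EV_T\le e^{-8}V_0+28\eta r^2\le\frac{29}{2000}r^2.$$

Finally, by (6),

$$\mathrm E\|\nabla F(\mathbf w_T)\|^2\le2\mathrm E\|\mathbf g_T\|^2+2\mathrm E\|\mathbf e_T\|^2\le16\,\mathrm EV_T+8\eta r^2\le\frac{r^2}4.$$

Induction over the epochs proves Theorem 1. ∎

### 4.3 The Lower Bound

In this section, $C$ and $c'$ denote positive absolute constants that may change from line to line. We first construct an instance whose $L$ is an absolute constant, and rescale it at the end. Every objective and component below is $C^1$, and is $C^2$ outside finitely many hyperplanes. Bounds on their Hessians can therefore be integrated along segments.

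Fix $0<\ell\le1$ and integers $J>K\ge\max\{2,1/\ell\}$. The variable is $\mathbf w=(\mathbf x,z)$, where $z\in\mathbb R$ and $\mathbf x$ consists of blocks $\mathbf x_1,\dots,\mathbf x_J\in\mathbb R^b$. Given unit vectors $\mathbf u_j\in\mathbb R^b$, set

$$r_j=e^{-j/K},\qquad a_j=\langle\mathbf u_j,\mathbf x_j\rangle/r_j,\qquad a_0=1.$$

Let $\Psi$ be a fixed nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Write $t_\pm=\max\{\pm t,0\}$ and $\Gamma(a)=\exp(-(1-a)_+^2)$. Define

$$\phi(\mathbf x)=\ell\sum_{j=1}^Jr_j^2\Big[1-\Psi(a_{j-1})\Gamma(a_j)+(a_j+1)_-^2\Big],\qquad F(\mathbf x,z)=z\sqrt{z^2+\phi(\mathbf x)}. \tag{12}$$

**Lemma 2.** *We have $\phi\ge0$ and $\|\nabla^2\phi\|\le C\ell$. Moreover, for all $\mathbf x,\mathbf x'$,*

$$\langle\nabla\phi(\mathbf x),\nabla\phi(\mathbf x')\rangle\ge0\qquad\text{and}\qquad\frac{c'\ell}K\phi(\mathbf x)\le\|\nabla\phi(\mathbf x)\|^2\le C\ell\phi(\mathbf x).$$

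*Proof.* Each bracket in (12) is nonnegative and has bounded second derivatives in $(a_{j-1},a_j)$. Each block occurs in at most two brackets. This gives the first two claims. The upper bound on $\|\nabla\phi\|^2$ follows because a nonnegative $H$-smooth function $\psi$ satisfies $\|\nabla\psi\|^2\le2H\psi$.

Next, $\nabla_{\mathbf x_j}\phi=-\ell r_jA_j\mathbf u_j$ with

$$A_j\ge\Psi(a_{j-1})\Gamma'(a_j)+2(a_j+1)_-\ge0,$$

which gives the claim about inner products.

For the lower bound, note first that $(a_j+1)_-^2\le A_j^2$. Let $k$ be the first index with $a_k<1/2$, or $J+1$ if there is none. For $j<k$,

$$1-\Psi(a_{j-1})\Gamma(a_j)\le(1-a_j)_+^2\le\Gamma'(a_j)^2\le A_j^2.$$

If $k\le J$, then $A_k\ge c'$, and so $\sum_{j\ge k}r_j^2\le Kr_k^2\le CKr_k^2A_k^2$. Altogether, $\phi\le CK\ell\sum_jr_j^2A_j^2=CK\|\nabla\phi\|^2/\ell$. ∎

We now construct the random function. For $1\le j\le J-K$, let

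$$\delta_j(\mathbf x)=\ell r_j^2\,\Psi(a_{j-1})\Gamma(a_j)\Big[1-\Psi\Big(\sum_{k=j}^{j+K}\Psi(2a_k)\Big)\Big]\ge0.$$

When $a_j,\dots,a_{j+K}$ are small, adding $\delta_j$ to $\phi$ erases the term that reveals $\mathbf u_j$. Let

$$F_j=z\Big(z^2+\phi+\sum_{k\ge j}\delta_k\Big)^{1/2},\qquad f=F_1+\frac1{\ell^2}\sum_{j=1}^{J-K}B_j(F_{j+1}-F_j), \tag{13}$$

where the $B_j$ are independent Bernoulli variables with mean $\ell^2$. Since $F_{J-K+1}=F$, we have $\mathrm Ef=F$.

**Lemma 3.** *Assumption (3) holds with an absolute constant $L\ge9$.*

*Proof.* Call $j$ *active* at $\mathbf x$ if $a_{j-1}>1/4$ and $a_k<1/4$ for $j\le k\le j+K$. If $j$ is not active, then $\delta_j$ and its derivatives vanish at $\mathbf x$. The ranges $[j-1,j+K]$ of distinct active indices are disjoint. For an active $j$, the brackets $j+1,\dots,j+K$ in (12) are all at least $1$. Since $\ell K\ge1$,

$$\sum_{j\text{ active}}r_j^2\le\frac{e^2\phi}{\ell K}\le e^2\phi. \tag{14}$$

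Because $\Psi'^2\le C\Psi$, the inner sum in $\delta_j$ has a bounded gradient with respect to $(a_k)$ wherever that sum is at most $1/2$. Its Hessian is diagonal and bounded. Also $r_j/r_k\le e$ for $k\le j+K$. Therefore

$$\delta_j\le\ell r_j^2,\qquad\|\nabla\delta_j\|\le C\ell r_j,\qquad\|\nabla^2\delta_j\|\le C\ell. \tag{15}$$

Let $P=(z^2+\phi+\sum_kt_k\delta_k)^{1/2}$ with coefficients $t_k\in[0,1]$. By disjointness, $P^2$ is $C$-smooth. It is also nonnegative, so $\|\nabla P\|\le C$ and $\|\nabla^2P\|\le C/P$. It follows that

$$\|\nabla^2(zP)\|\le C,\qquad|z/P|\le1,\qquad\|\nabla(z/P)\|\le C/P,\qquad\|\nabla^2(z/P)\|\le C/P^2.$$

In particular, $F$ is $C$-smooth.

The difference $N_j=F_j-F_{j+1}$ is an average of functions of the form $\delta_jz/(2P)$, and $P^2\ge\phi$. Thus, for an active $j$ and any unit vector $\mathbf y$, (15) gives

$$\|\nabla^2N_j\,\mathbf y\|\le\|\nabla^2\delta_j\,\mathbf y\|+C\ell\Big(\frac{r_j}{\sqrt\phi}+\frac{r_j^2}\phi\Big).$$

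For inactive $j$ the left side is zero. By disjointness and (14), $\sum_j\|\nabla^2N_j\,\mathbf y\|^2\le C\ell^2$. Independence of the $B_j$ now yields

$$\mathrm E\|\nabla^2f\,\mathbf y\|^2\le\|\nabla^2F\,\mathbf y\|^2+\ell^{-2}\sum_j\|\nabla^2N_j\,\mathbf y\|^2\le C.$$

Integration along segments gives (3). ∎

**Lemma 4.** *There are absolute constants $\ell_0,c_1\in(0,1]$ such that, for $\ell\le\ell_0$, assumption (4) holds with $\lambda=c_1L\sqrt{\ell/K}$.*

*Proof.* Let $Q=\sqrt{z^2+\phi(\mathbf x)}$. If $Q=0$, the gradient vanishes and there is nothing to prove. Otherwise,

$$\nabla_{\mathbf x}F=\frac z{2Q}\nabla\phi,\qquad\partial_zF=Q+\frac{z^2}Q,\qquad\partial_z^2F=\frac zQ\Big(3-\frac{z^2}{Q^2}\Big),\qquad\nabla_{\mathbf x}\partial_zF=\frac\phi{2Q^3}\nabla\phi. \tag{16}$$

By Lemma 2, $\|\nabla_{\mathbf x}F\|\le C\sqrt\ell\,Q$ and $\|\nabla_{\mathbf x}\partial_zF\|\le C\sqrt\ell$. For small $\ell_0$, we therefore have $Q\le\|\nabla F\|\le3Q$ and $\partial_zF\ge\frac34\|\nabla F\|$.

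Let $\mathbf w'=(\mathbf x',z')$ satisfy the premise of (4), and put $\theta=1/(8L)$. Then

$$z-z'\ge\theta Q\qquad\text{and}\qquad\|\mathbf w-\mathbf w'\|\le\frac{9Q}{4L}\le\frac Q4.$$

It suffices to show that the two gradients differ by at least $c'Q\sqrt{\ell/K}$.

*Case 1: $|z+z'|\ge\theta Q/2$.* The function $t\mapsto\partial_zF(\mathbf x,t)$ is even. By (16), its derivative is at least $8t/(5Q)$ for $t$ between $|z|$ and $|z'|$. Hence

$$|\partial_zF(\mathbf x,z)-\partial_zF(\mathbf x,z')|\ge\frac{4|z^2-z'^2|}{5Q}\ge\frac25\theta^2Q.$$

Replacing $\mathbf x$ by $\mathbf x'$ changes $\partial_zF$ by at most $C\sqrt\ell\,Q$. For small $\ell_0$, this is at most $\theta^2Q/5$.

*Case 2: $|z+z'|<\theta Q/2$.* Now $z'<0$ and $\theta Q/4\le z\le Q/4$, so $\phi(\mathbf x)\ge Q^2/2$. With $Q'$ the value of $Q$ at $\mathbf w'$,

$$\nabla_{\mathbf x}F(\mathbf w)-\nabla_{\mathbf x}F(\mathbf w')=\frac z{2Q}\nabla\phi(\mathbf x)+\frac{|z'|}{2Q'}\nabla\phi(\mathbf x').$$

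By Lemma 2, the two summands have a nonnegative inner product. The norm of their sum is thus at least $\frac\theta8\|\nabla\phi(\mathbf x)\|\ge c'Q\sqrt{\ell/K}$. ∎

*Proof of Theorem 2.* Let $\Lambda=\ln\frac1\epsilon$, and choose

$$K=\lceil64q\rceil,\qquad\ell=\frac K{c_1^2\kappa^2},\qquad J=K+\lfloor K\Lambda/4\rfloor.$$

Since $q\ge\kappa$, we have $\ell K\ge1$. For small $c$, we also have $\ell\le\ell_0$. By Lemmas 3 and 4, the instance satisfies (3) and (4) with condition number $\kappa$. Let $M$ and $N$ be the budgets of full and stochastic gradients. Decreasing $c$ if necessary,

$$M+\ell^2N\le K\Lambda/32. \tag{17}$$

The value $\|\nabla F(\mathbf 0)\|^2=\phi(\mathbf 0)\le\ell K$ depends neither on $b$ nor on the $\mathbf u_j$. Rescaling the argument and the value of all functions to get $L=\|\nabla F(\mathbf 0)\|=1$ therefore changes $R$ by a factor independent of $b$. So we may work with the unscaled instance.

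Draw the $\mathbf u_j$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. For $j\le J-K$, call a point *$j$-hidden* if $|a_k|<1/8$ for all $k\ge j$. Near such a point, $\Psi(a_k)$, $\Psi(2a_k)$ and $(a_k+1)_-$ vanish for all $k\ge j$. By (12) and (13), the following statements hold there.

- The functions $F_1,\dots,F_j$ are determined by $\mathbf u_1,\dots,\mathbf u_{j-1}$.
- For $k>j$ we have $F_k=F$, which is determined by $\mathbf u_1,\dots,\mathbf u_j$.

Consequently $f$ does not involve $B_k$ or $\mathbf u_k$ for $k>j$, and involves $\mathbf u_j$ only if $B_j=1$.

We simulate the algorithm with a counter $j$, initially $1$. Each query is answered by the formulas valid at $j$-hidden points. A full gradient query then increases $j$ by one. A stochastic query increases $j$ by one if the queried function has $B_j=1$. We abort if $j$ exceeds $J-K$.

The coin inspected by a stochastic query is either fresh or already known to be zero. The expected number of increases is therefore at most $M+\ell^2N$. By (17) and Markov's inequality, with probability at least $3/4$ the counter never exceeds $1+K\Lambda/8\le J-K$.

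At every moment of the simulation, $\mathbf u_j,\dots,\mathbf u_J$ are still uniform given the past. By Hoeffding's inequality, the probability that some query or the output is not $j$-hidden, for the current $j$, is at most

$$2J(M+N+1)\exp\Big(-\frac{b\,r_J^2}{128R^2}\Big).$$

For large $b$, this is at most $1/4$.

Hence, with probability at least $1/2$, the simulation coincides with the true run and its output $\widehat{\mathbf w}$ is $j$-hidden for some $j\le J-K\le K\Lambda/4$. At that point, the brackets $j+1,\dots,j+K$ in (12) equal $1$. By (16),

$$\|\nabla F(\widehat{\mathbf w})\|^2\ge\phi(\widehat{\mathbf x})\ge e^{-2}\ell Kr_j^2\ge e^{-2}\sqrt\epsilon\,\|\nabla F(\mathbf 0)\|^2>\epsilon\|\nabla F(\mathbf 0)\|^2.$$

By averaging, some fixed choice of the $\mathbf u_j$ has failure probability at least $1/2$. ∎

## 5 Conclusion and Future Work

Convexity is not needed to make the number of full gradients independent of the condition number. Under (1) and (2) alone, $O(\log\frac1\epsilon)$ full gradients and $O(\kappa^3\log\frac1\epsilon)$ stochastic gradients locate the stationary point. Under the weaker assumptions (3) and (4), the trade-off achieved by EMSD is optimal up to constant factors.

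Two limitations remain. First, our hard instances satisfy (3) and (4), but not (1) and (2) with the same constants. We have therefore not shown that $\kappa^3$ is necessary under (1) and (2), and the exponent $2$ of EMGD may still be attainable there. Second, EMGD handles convex constraints, while our analysis is unconstrained.
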